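# Generalized ADMM with Nonquadratic Indefinite Proximal Terms: the Optimal Bound for Piecewise Linear-Quadratic Problems and a Convex Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Wu and Cai proved that the generalized alternating direction method of multipliers (ADMM), with relaxation parameter $r\in(-1,1)$ and a quadratic indefinite proximal term, converges at the ergodic rate $O(1/t)$ when the proximal parameter exceeds $(3+r)/4$. We study how far this extends when the quadratic is replaced by a differentiable strongly convex function of the step whose gradient is linearly bounded. On piecewise linear-quadratic problems with a saddle point, the optimal bound is still $(3+r)/4$, and convergence above it is R-linear. On general convex problems no bound suffices. For squared norms on $\mathbb R^9$ arbitrarily close to the Euclidean one, and for any parameter values, we construct a problem with a unique solution and a starting point from which the ergodic objective error grows linearly in $t$. Above the bound, this is the largest possible order. For squared $\ell_p$ norms with $1<p<2$, the same growth occurs on piecewise linear problems over any prescribed number of iterations, in a dimension depending on that number. When $p/(p-1)$ is an even integer, we obtain a divergent convex example in fixed dimension.

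**Keywords.** Generalized ADMM, indefinite proximal term, non-Euclidean norm, optimal bound, linear convergence, counterexample.

## 1 Introduction

Our model is the two-block problem

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1.1}$$

where $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$, the functions $\theta_1,\theta_2$ are real-valued and convex, and the sets $\mathcal X,\mathcal Y$ are closed and convex. We assume that the Lagrangian $\theta_1(x)+\theta_2(y)-\lambda^T(Ax+By-b)$ has a saddle point $(x^*,y^*,\lambda^*)$, and we write $\theta^*$ for the optimal value.

The generalized ADMM of Eckstein and Bertsekas [3] is often run with a proximal term that simplifies one subproblem [4]. For $\beta>0$ and $r\in(-1,1)$, consider the scheme

$$\left\{\begin{aligned}
x^{k+1}&\in\arg\min_{x\in\mathcal X}\Big\{\theta_1(x)-x^TA^T\lambda^k+\tfrac\beta2\|Ax+By^k-b\|^2\Big\},\\
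\lambda^{k+\frac12}&=\lambda^k-r\beta(Ax^{k+1}+By^k-b),\\
y^{k+1}&=\arg\min_{y\in\mathcal Y}\Big\{\theta_2(y)-y^TB^T\lambda^{k+\frac12}+\tfrac\beta2\|Ax^{k+1}+By-b\|^2\\
&\hspace{7em}+\phi(y-y^k)-\tfrac\beta2\|B(y-y^k)\|^2\Big\},\\
\lambda^{k+1}&=\lambda^{k+\frac12}-\beta(Ax^{k+1}+By^{k+1}-b).
\end{aligned}\right.\tag{1.2}$$

The $x$-subproblems are assumed to be solvable. The term $-\frac\beta2\|B(y-y^k)\|^2$ removes $B^TB$ from the $y$-subproblem, and $\phi$ takes its place.

The usual choice is $\phi(d)=\frac{\tau\rho}2\|d\|^2$ with $\rho>\beta\|B^TB\|$. For $r=0$, He, Ma and Yuan [7] identified $3/4$ as the optimal lower bound of $\tau$. For general $r$, Gao and Ma [5] admitted some values $\tau<1$. Jiang, Wu and Cai [8] then proved convergence for $\frac{3+r}4<\tau<1$, assuming that $B$ has full column rank, and showed that $\frac{3+r}4$ cannot be lowered. Their Theorem 4.4 gives $\operatorname{gap}_t=O(1/t)$, where

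$$\operatorname{gap}_t=\theta_1(\bar x_t)+\theta_2(\bar y_t)-\theta^*-\langle\lambda^*,A\bar x_t+B\bar y_t-b\rangle,\qquad(\bar x_t,\bar y_t)=\frac1t\sum_{k=2}^{t+1}(x^k,y^k).\tag{1.3}$$

Related sharp conditions are known for primal-dual methods with general extrapolation [2] and with matrix preconditioners [12].

Since the constant is optimal, a natural next step is to change the shape of $\phi$. Suppose that $B$ has unit columns, as in the LASSO experiments of [8]. Then $\|B^TB\|\ge n_2/m$, whereas a squared $\ell_p$ norm with $p$ near $1$ dominates the curvature of $\|Bd\|^2$ with a weight of order $\log n_2$. For wide matrices, this penalizes sparse steps much less. Moreover, gradient steps in an arbitrary norm retain their $O(1/t)$ rate for smooth convex functions with bounded level sets [9]. One may therefore hope that the results of [8] hold whenever

$$\phi(d)-\frac{\tau\beta}2\|Bd\|^2\quad\text{is convex in }d\tag{1.4}$$

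with $\tau>\frac{3+r}4$.

The closest work we know on such terms is the anisotropic proximal point algorithm of Laude and Patrinos [11]. They obtain subsequential convergence from a Fejér-type property of the residuals and a coercivity property of the operator. They also recall a nonconvergent example of Luque, in which the preconditioner is a rotation rather than a gradient. The loss of Fejér monotonicity in general norms is also studied in [14]. For quadratic proximal terms, linear convergence on piecewise linear-quadratic (PLQ) problems is treated in [13, 17]. Note that $\phi(y-y^k)$ depends only on the step and is in general not a Bregman distance.

We prove the following for the class of functions $\phi$ specified in Section 2.1.

1. Suppose that (1.4) holds with $\tau>\frac{3+r}4$. Then $(y^k,\lambda^k)$ converges R-linearly on every PLQ problem with a saddle point, without any rank or coercivity assumption (Theorem 4.2). The bound is optimal for this class.
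2. Under the same condition on $\phi$, general convex problems satisfy $\operatorname{gap}_t=O(t)$ (Theorem 4.3), and **this order is attained**, however large $\tau$ is (Theorem 5.1). The example has nine variables and a unique solution. Its objective is piecewise linear on every bounded set, so the finiteness of the number of pieces in the first result is essential.
3. For $\phi=\frac\rho2\|\cdot\|_p^2$ with $1<p<2$, the first result applies, but no dimension-free rate exists even on piecewise linear problems. If $p/(p-1)$ is an even integer, the method diverges on a convex problem of fixed dimension (Theorem 6.2).

Section 2 collects the tools, and Section 3 derives an estimate for the steps of (1.2). Section 4 contains the positive results and Section 5 the examples. Section 6 treats $\ell_p$ norms, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Definitions and a basic lemma

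The symbol $\|\cdot\|$ denotes the Euclidean norm. Throughout, $\phi$ is differentiable and strongly convex, $\phi(0)=0$, and $\|\nabla\phi(d)\|\le L\|d\|$ for some $L$. Positive constants $c,C$ may change from line to line.

Let $f_1,f_2$ be $\theta_1,\theta_2$ plus the indicator functions of $\mathcal X,\mathcal Y$. We call (1.1) *PLQ* if the domain of each $f_i$ is a finite union of polyhedra, on each of which $f_i$ is a polynomial of degree at most two.

The following inequality is of the type introduced by Zames and Falb [18].

**Lemma 2.1.** *Suppose that $\langle\xi^i-\xi^j,l^i-l^j\rangle\ge0$ for all $i,j\ge1$, and let $\kappa\in(0,1)$. Put $\hat\xi^1=0$ and $\hat\xi^k=\kappa\hat\xi^{k-1}+\xi^k-\xi^{k-1}$, and define $\hat l^k$ likewise. Then $X_k=\langle\hat\xi^k,\hat l^k\rangle$ satisfies*

$$\sum_{k=2}^n(X_k-\kappa X_{k-1})\ge0,\qquad n\ge2.$$

*Proof.* Let $J_1=1$. Let the random index $J_k$ equal $J_{k-1}$ with probability $\kappa$ and $k$ otherwise, independently of the past. By induction, $\hat\xi^k=\xi^k-\mathbb E\xi^{J_{k-1}}$ for $k\ge2$, and similarly for $\hat l^k$. With $J_k'$ an independent copy of $J_k$, set

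$$C_k=\tfrac12\mathbb E\langle\xi^{J_k}-\xi^{J_k'},l^{J_k}-l^{J_k'}\rangle\ge0 .$$

Then $C_1=0$ and $X_k+C_{k-1}=\mathbb E\langle\xi^k-\xi^{J_{k-1}},l^k-l^{J_{k-1}}\rangle\ge0$. Moreover,

$$C_k=\kappa^2C_{k-1}+\kappa(1-\kappa)(X_k+C_{k-1})\le C_{k-1}+\kappa(1-\kappa)X_k.$$

Hence $(1-\kappa)\sum_{k=2}^{n-1}X_k\ge C_{n-1}/\kappa\ge C_{n-1}\ge-X_n$. Since $X_1=0$, this is the claim. □

### 2.2 Monotone characterization of (1.1)

For $v=(y,\lambda)$, define

$$T(v)=\{(g-B^T\lambda,\ Ax+By-b)\mid g\in\partial f_2(y),\ A^T\lambda\in\partial f_1(x)\}.$$

This operator is monotone, and $\mathcal V^*=T^{-1}(0)$ consists of the $(y,\lambda)$-parts of the saddle points.

For a PLQ problem, the graphs of $\partial f_1$ and $\partial f_2$ are finite unions of polyhedra [16, Proposition 12.30], and hence so is the graph of $T$. By Robinson's theorem on such mappings [15, Proposition 1], there are $C,\epsilon>0$ with

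$$\operatorname{dist}(v,\mathcal V^*)\le C\|\varrho\|\qquad\text{whenever }\varrho\in T(v)\text{ and }\|\varrho\|\le\epsilon.\tag{2.1}$$

## 3 Generalized ADMM with a nonquadratic proximal term

In Sections 3 and 4, condition (1.4) holds with $\tau>\frac{3+r}4$. Dividing $\theta_1,\theta_2,\phi,\lambda$ by $\beta$, we may take $\beta=1$. After decreasing $\tau$, we may also assume that $\frac{3+r}4<\tau<1$ and that

$$\psi(d)=\phi(d)-\tfrac\tau2\|Bd\|^2$$

is strongly convex. Indeed, decreasing $\tau$ replaces $\psi$ by a convex combination of $\psi$ and $\phi$. Note that $\tau>r$. We write $\alpha=1+r$ and $\bar\tau=1-\tau$.

### 3.1 A proximal point interpretation

Let $\zeta^k=By^k$ and $v^k=(y^k,\lambda^k)$. For $k\ge1$, put $d^k=y^k-y^{k-1}$, $\Delta^k=v^k-v^{k-1}$, $\xi^k=Ax^k-b$, and

$$e^k=\xi^k+\zeta^{k-1},\qquad\delta^k=\zeta^k-\zeta^{k-1},\qquad\eta^k=\lambda^k+\bar\tau\delta^k.\tag{3.1}$$

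We define $\tilde\lambda^k$ by the first of the relations

$$\tilde\lambda^k=\lambda^{k-1}-e^k,\qquad\lambda^k=\lambda^{k-1}-\alpha e^k-\delta^k.\tag{3.2}$$

The second follows from (1.2). The optimality conditions of the two subproblems are

$$A^T\tilde\lambda^k\in\partial f_1(x^k),\qquad g^k:=B^T(\lambda^{k-1}-\alpha e^k)-\nabla\phi(d^k)=B^T\eta^k-\nabla\psi(d^k)\in\partial f_2(y^k).\tag{3.3}$$

**Lemma 3.1.** *Let $\tilde v^k=(y^k,\tilde\lambda^k)$ and*

$$\Phi(d,l)=\phi(d)-\frac r2\|Bd\|^2+\frac1{2\alpha}\|l-rBd\|^2 .$$

*Then $\Phi$ is strongly convex, $\|\nabla\Phi(\Delta)\|\le C\|\Delta\|$, the difference $\tilde v^k-v^k$ is a fixed linear function of $\Delta^k$, and*

$$-\nabla\Phi(\Delta^k)\in T(\tilde v^k).\tag{3.4}$$

*Proof.* The properties of $\Phi$ follow from $\tau>r$ and the assumptions on $\phi$. By (3.2), both $e^k$ and $\tilde\lambda^k-\lambda^k$ are linear in $\Delta^k$. Also $\lambda^k-\lambda^{k-1}-rBd^k=-\alpha(e^k+\delta^k)$, so

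$$-\nabla\Phi(\Delta^k)=\big(-\nabla\phi(d^k)-rB^Te^k,\ e^k+\delta^k\big)=\big(g^k-B^T\tilde\lambda^k,\ Ax^k+By^k-b\big).\qquad\square$$

For quadratic $\phi$, the Hessian of $\Phi$ is the matrix $H$ of [8], which measures the distance to a solution. In the present setting that distance can tend to infinity, so we estimate the steps instead.

### 3.2 Basic properties

**Lemma 3.2.** *There is a constant $C$, depending only on $r,\tau,B,\phi$, such that*

$$\sup_{k\ge j}\|\Delta^k\|^2+\sum_{k>j}\|\Delta^k-\Delta^{k-1}\|^2\le C\|\Delta^j\|^2,\qquad j\ge1.\tag{3.5}$$

*Proof.* Any iterate can serve as the starting point, so let $j=1$. Define $\kappa\in(0,1)$ by

$$\frac\kappa{(1-\kappa)^2}=c_0:=\frac{1-r}{2(1+r)}.$$

The left side is increasing and exceeds $c_0$ at $\kappa=\frac{1-r}2$. Thus $1-r-2\kappa>0$.

*Step 1: filtered sequences.* Set

$$\hat\xi^1=\hat{\tilde\lambda}^1=0,\qquad\hat\zeta^0=\hat\lambda^0=-\frac{\alpha e^1}{1-r-2\kappa},$$

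and continue each of these four sequences by $\hat z^k=\kappa\hat z^{k-1}+z^k-z^{k-1}$. Define $\hat e^k,\hat\delta^k,\hat\eta^k$ from them by (3.1). These three obey the same recursion for $k\ge2$.

At $k=1$ we have

$$\hat e^1=\hat\zeta^0,\qquad\hat\delta^1=(\kappa-1)\hat\zeta^0+\delta^1,\qquad\hat\lambda^1=\kappa\hat\zeta^0-\alpha e^1-\delta^1.$$

By the choice of $\hat\zeta^0$, the hatted sequences satisfy (3.2) at $k=1$. By linearity they satisfy it for all $k\ge1$.

Put $X_k=\langle\hat\xi^k,\hat{\tilde\lambda}^k\rangle$, $U_k=\langle\hat\zeta^k,\hat\eta^k\rangle$, and

$$V_k=\frac1\alpha\|\hat\lambda^k-r\hat\zeta^k\|^2+(\tau-r)\|\hat\zeta^k\|^2,\qquad R_k=(1-r)\|\hat e^k\|^2-\bar\tau\|\hat\delta^k\|^2.$$

The identity underlying [8, Lemma 3.4] becomes

$$2X_k+2U_k=V_{k-1}-V_k-R_k.\tag{3.6}$$

Indeed, by (3.1) and (3.2), both sides equal

$$2\langle\hat\lambda^{k-1},\hat e^k+\hat\delta^k\rangle-2\langle\hat\zeta^{k-1},r\hat e^k+\tau\hat\delta^k\rangle-2\|\hat e^k\|^2-2\alpha\langle\hat e^k,\hat\delta^k\rangle-2\tau\|\hat\delta^k\|^2.$$

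*Step 2: summation.* For $k\ge2$, let $Y_k=\langle\delta^k,\eta^k-\eta^{k-1}\rangle$ and $Z_k=\langle\hat\delta^k,\hat\eta^k-\hat\eta^{k-1}\rangle$. Then

$$Y_k=\langle\hat\zeta^k-\kappa\hat\zeta^{k-1},\hat\eta^k-\kappa\hat\eta^{k-1}\rangle=(1-\kappa)(U_k-\kappa U_{k-1})+\kappa Z_k.$$

Subtract $\kappa$ times (3.6) at $k-1$ from (3.6) at $k$, and sum over $2\le k\le n$. By (3.3), Lemma 2.1 applies to $(\xi^k,\tilde\lambda^k)$. We obtain

$$V_n-\kappa V_{n-1}+\kappa R_n+(1-\kappa)\sum_{k=2}^n(R_k-2c_0Z_k)+\frac2{1-\kappa}\sum_{k=2}^nY_k\le V_1-\kappa V_0+\kappa R_1.\tag{3.7}$$

*Step 3: lower bounds for the two sums.* From (3.2),

$$Z_k=-\alpha\langle\hat e^k,\hat\delta^k\rangle-\|\hat\delta^k\|^2+\bar\tau\langle\hat\delta^k,\hat\delta^k-\hat\delta^{k-1}\rangle.$$

The last inner product is at most $\frac32\|\hat\delta^k\|^2+\frac12\|\hat\delta^{k-1}\|^2$. Since $2c_0\alpha=1-r$, it follows that

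$$\begin{aligned}R_k-2c_0Z_k\ge{}&(1-r)\big\|\hat e^k+\tfrac12\hat\delta^k\big\|^2+(1+4c_0)\Big(\tau-\frac{3+r}4\Big)\|\hat\delta^k\|^2\\&+c_0\bar\tau\big(\|\hat\delta^k\|^2-\|\hat\delta^{k-1}\|^2\big).\end{aligned}$$

The first line on the right is at least $c\|\hat e^k\|^2$. The second telescopes, and its terminal value absorbs the indefinite term in (3.7):

$$\kappa R_n+(1-\kappa)c_0\bar\tau\|\hat\delta^n\|^2\ge0,\qquad\text{because }(1-\kappa)c_0\ge\kappa.$$

Next let $G(d)=\langle d,\nabla\psi(d)\rangle-\psi(d)$, so that $c\|d\|^2\le G(d)\le C\|d\|^2$. By (3.3), the monotonicity of $\partial f_2$ and the strong convexity of $\psi$,

$$Y_k\ge\langle d^k,\nabla\psi(d^k)-\nabla\psi(d^{k-1})\rangle\ge G(d^k)-G(d^{k-1})+c\|d^k-d^{k-1}\|^2.$$

All initial terms are $O(\|\Delta^1\|^2)$, so (3.7) yields

$$V_n-\kappa V_{n-1}+c\Big(\|d^n\|^2+\sum_{k=2}^n\big(\|\hat e^k\|^2+\|d^k-d^{k-1}\|^2\big)\Big)\le C\|\Delta^1\|^2.$$

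Since $\kappa<1$, induction bounds $V_n\ge0$ by a multiple of $\|\Delta^1\|^2$. The same bound then holds for the large parenthesis. Finally,

$$\lambda^k-\lambda^{k-1}=\hat\lambda^k-\kappa\hat\lambda^{k-1},\qquad e^k-e^{k-1}=\hat e^k-\kappa\hat e^{k-1},\qquad\Delta^k=(d^k,-\alpha e^k-Bd^k).$$

These identities give (3.5). □

## 4 Convergence analysis

### 4.1 Global convergence

**Theorem 4.1.** *Let (1.4) hold with $\tau>\frac{3+r}4$. If the problem is PLQ, or if $\{v^k\}$ is bounded, then $\Delta^k\to0$ and every cluster point of $\{(x^k,y^k,\lambda^k)\}$ is a saddle point.*

*Proof.* By Lemma 3.2, $\{\Delta^k\}$ is bounded and $\Delta^k-\Delta^{k-1}\to0$. Let $\Delta^{k_i}\to\Delta$. For each fixed $j$, we then have

$$\Delta^{k_i+j}\to\Delta,\qquad\tilde v^{k_i+j}-\tilde v^{k_i}\to j\Delta.$$

If $\{v^k\}$ is bounded, this forces $\Delta=0$.

Now let the graph of $T$ be a union of $J$ polyhedra. Two of the points $(\tilde v^{k_i+j},-\nabla\Phi(\Delta^{k_i+j}))$, $0\le j\le J$, lie in the same polyhedron $\mathcal P$. Along a subsequence, neither $\mathcal P$ nor the two values of $j$ depend on $i$. We associate $\mathcal P$ with $\Delta$.

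The set $\mathcal S=\mathbb R_+(\mathcal P-\mathcal P)$ is a subspace, and passing to the limit gives $(\Delta,0)\in\mathcal S$. Also, $-\nabla\Phi(\Delta)$ belongs to the projection of $\mathcal P$ onto the second factor, because that projection is closed. For $(v,\varrho)\in\mathcal S$, monotonicity gives $\langle v+a\Delta,\varrho\rangle\ge0$ for all $a\in\mathbb R$. Hence $\langle\Delta,\varrho\rangle=0$.

Suppose that a second cluster point $\Delta'$ is associated with the same $\mathcal P$. Then $\nabla\Phi(\Delta)-\nabla\Phi(\Delta')$ is the second component of an element of $\mathcal S$. It is therefore orthogonal to both $\Delta$ and $\Delta'$, and strong convexity gives $\Delta=\Delta'$.

Thus $\{\Delta^k\}$ has at most $J$ cluster points. Since its increments tend to zero, it converges to one of them, say $\Delta$, and $\tilde v^k/k\to\Delta$. By (3.4),

$$\langle\nabla\Phi(\Delta^k),\tilde v^k-v^*\rangle\le0\qquad\text{for all }v^*\in\mathcal V^*.\tag{4.1}$$

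Dividing by $k$ and passing to the limit gives $\langle\nabla\Phi(\Delta),\Delta\rangle\le0$, so $\Delta=0$. The claim about cluster points follows from (3.2), (3.3) and the closedness of the graphs of $\partial f_1$ and $\partial f_2$. □

### 4.2 Convergence rate

**Theorem 4.2.** *Let (1.4) hold with $\tau>\frac{3+r}4$, and let the problem be PLQ. From every starting point, $\{v^k\}$ converges R-linearly to a point of $\mathcal V^*$.*

*Proof.* By Theorem 4.1, Lemma 3.1 and (2.1), $\operatorname{dist}(v^k,\mathcal V^*)\le C\|\Delta^k\|$ for large $k$. For an integer $M\ge1$, let

$$\Sigma_k=\sum_{j=k-M+1}^k\|\Delta^j-\Delta^{j-1}\|,$$

and let $v^*$ be a point of $\mathcal V^*$ nearest to $v^{k-M}$. Since $\|\Delta^j-\Delta^k\|\le\Sigma_k$ for $k-M\le j\le k$, we have, for large $k$,

$$\|\tilde v^k-v^*-M\Delta^k\|\le C_1\|\Delta^k\|+(M+C_1)\Sigma_k.$$

Inserting this into (4.1) gives

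$$cM\|\Delta^k\|^2\le C\|\Delta^k\|\big(C_1\|\Delta^k\|+(M+C_1)\Sigma_k\big),$$

where $c,C,C_1$ do not depend on $M$. Fix $M>CC_1/c$. Then $\|\Delta^k\|\le C_2\Sigma_k$ for large $k$. By Lemma 3.2, the tails $S_k=\sum_{j\ge k}\|\Delta^j\|^2$ are finite and eventually satisfy

$$S_{k+M}\le C_3\|\Delta^k\|^2\le C_3(S_k-S_{k+M}).$$

Hence $S_k$ decays geometrically, and $\{v^k\}$ converges R-linearly. Its limit lies in the closed set $\mathcal V^*$. □

For general convex problems, Lemma 3.2 gives only growth bounds. Section 5 shows that their orders cannot be improved.

**Theorem 4.3.** *If (1.4) holds with $\tau>\frac{3+r}4$, then*

$$\|Ax^k+By^k-b\|=O(1),\qquad\|v^k\|=O(k),\qquad\operatorname{gap}_t=O(t).$$

*Proof.* The first two bounds follow from (3.5). The subgradient inequalities for (3.3) give

$$\theta_1(x^k)+\theta_2(y^k)-\theta^*-\langle\lambda^*,Ax^k+By^k-b\rangle\le-\langle\nabla\Phi(\Delta^k),\tilde v^k-v^*\rangle=O(k).$$

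The third bound follows by averaging and convexity. □

## 5 Optimality of the results

The bound in Theorem 4.2 is optimal by the example of [8, Section 5]. Take zero objectives, the scalar constraint $y=0$, $\beta=1$ and $\phi(d)=\frac\tau2d^2$. The eigenvalues of the iteration are the roots of $\tau(z-1)^2+(2+r)z-1$. This polynomial equals $4\tau-3-r$ at $z=-1$, so it has a root $z\le-1$ whenever $0<\tau\le\frac{3+r}4$.

We now turn to general convex problems. Identify $\mathbb R^9$ with $\mathbb C^2\times\mathbb R\times\mathbb C^2$, using the inner product $\operatorname{Re}(\bar z_1z_2)$ on $\mathbb C$. Write $y=(a,h,z)$, and write dual vectors as $\pi=((\pi_1,\pi_2),\pi_h,\pi_z)$. For $q>2$ and small $\varepsilon>0$, define

$$\Psi(\pi)=\tfrac12\big(\|\pi\|^q+\varepsilon\|\pi\|^{q-4}H(\pi)\big)^{2/q},\qquad H(\pi)=\pi_h\operatorname{Re}(\pi_1^2\bar\pi_2).\tag{5.1}$$

This function is even, homogeneous of degree two and smooth away from $0$. Its Hessian there tends uniformly to $I$ as $\varepsilon\to0$. For small $\varepsilon$, its conjugate $\phi_0=\Psi^*$ has the same properties and is half the square of a norm. Both functions are invariant when the two entries of the first block are multiplied by $e^{is}$ and $e^{2is}$.

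**Theorem 5.1.** *Let $q>2$, and let $\varepsilon>0$ be sufficiently small, depending only on $q$. For all $r\in(-1,1)$, $\beta>0$ and $\rho>0$, there are $c>0$ and a convex function $\theta_2:\mathbb R^9\to\mathbb R$ with the following properties.*

*(i) $\theta_2(0)=0$ and $\theta_2(y)\ge c\|y\|_1$. On each bounded set, $\theta_2$ is a maximum of finitely many affine functions.*

*(ii) Apply (1.2) with $\phi=\rho\phi_0$ to*

$$\min\{\theta_2(y)\mid 0\cdot x+By=0,\ x\in\{0\},\ y\in\mathbb R^9\},\qquad B(a,h,z)=z.\tag{5.2}$$

*From a suitable starting point, $\|By^k\|\ge c$ and $h^k\ge ck$ for all $k$.*

*In particular, $y^*=0$ is the unique solution, $\lambda^*=0$ is a multiplier, and $\operatorname{gap}_t=\theta_2(\bar y_t)\ge c^2t/2$.*

For large $\rho$, condition (1.4) holds with any prescribed $\tau$. Thus no lower bound on $\tau$ guarantees convergence.

In the construction, $a$ and $z$ rotate ever more slowly, with frequencies in the ratio $1:2$. The term $H$ converts the rotation of $a$ into a steady increase of $h$, against the slope of the objective. We prescribe this motion first and then fit a convex function to it.

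### 5.1 The trajectory

It suffices to treat $\rho=1$. The general case follows by using the penalty $\beta/\rho$ and then multiplying $\theta_2$ and $\lambda$ by $\rho$.

For $\omega>0$ and $\vartheta$ near $0$, set

$$(P_1,P_2)=(1+\vartheta)(1,1+i),\qquad P_h=-\omega(1-\vartheta),\qquad\pi=((P_1,P_2),P_h,0).$$

Write $\nabla\Psi(\pi)=((D_1,D_2),D_h,0)$, and let

$$K_n=\operatorname{Re}(\bar P_nD_n)\quad(n=1,2),\qquad E=\Psi(\pi)+\tfrac12(K_1+K_2).$$

**Lemma 5.2.** *For sufficiently small $\omega>0$ and all $\vartheta$ near $0$,*

$$\operatorname{Im}(\bar P_1D_1)=-2\nu,\qquad\operatorname{Im}(\bar P_2D_2)=\nu\tag{5.3}$$

*for some $\nu=\nu(\vartheta)$, and*

$$\nu,\quad K_1,\quad K_2,\quad D_h,\quad-P_h,\quad\frac{dP_h}{d\vartheta},\quad\frac{dE}{d\vartheta}\quad\text{are positive.}\tag{5.4}$$

*Proof.* Since $\Psi$ is a function of $\|\pi\|^2$ and $H$, we have $\nabla\Psi=m_0\pi+m_1\nabla H$ with $m_0$ real and $m_1>0$. Hence

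$$D_1=m_0P_1+2m_1P_h\bar P_1P_2,\qquad D_2=m_0P_2+m_1P_hP_1^2,\qquad D_h=m_0P_h+m_1(1+\vartheta)^3.$$

This gives (5.3) with $\nu=m_1\omega(1-\vartheta)(1+\vartheta)^3>0$. The claims about $P_h$ are immediate. At $\omega=0$ we have $m_0=1$, $K_n=|P_n|^2$, $D_h>0$ and $E=3(1+\vartheta)^2$. The remaining claims follow by continuity. □

Fix such an $\omega$ and substitute $\vartheta=s^{-1/4}$, where $s$ is large. From now on, primes denote derivatives in $s$. We say that $Z$ has *order $m$* if $Z^{(j)}(s)=O(s^{m-j})$ for all $j\ge0$. All the quantities $P,D,K,E,\nu$ have order $0$.

For $Z$ of order $0$, put

$$I_nZ=\frac{s^2Z}{in}+\frac{(s^2Z)'}{n^2}.$$

This function has order $2$ and satisfies

$$\big((I_nZ)e^{ins}\big)'=\Big(s^2Z+\frac{(s^2Z)''}{n^2}\Big)e^{ins}.\tag{5.5}$$

Let $\gamma=(1+r)\beta$, and define $W_n>0$ by

$$\gamma s^2W_n^2=-n\operatorname{Im}(\bar P_n\,I_nD_n).\tag{5.6}$$

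This says that $\gamma W_n^2$ equals $K_n$ plus a function of order $-1$. Thus $W_n$ is well defined for large $s$, has order $0$ and is bounded away from zero.

The iteration counter will be $s^3/3$, up to a shift. Accordingly, $F^-(s)=F((s^3-3)^{1/3})$ denotes the value of $F$ one iteration earlier. Define

$$a_n=(I_nD_n)e^{ins},\qquad h'=s^2D_h,\qquad\chi_n=(I_nW_n)e^{ins},\qquad z=\chi-\chi^-,$$

with any constant of integration for $h$, and set

$$y=(a,h,z),\qquad\lambda=-\beta(\chi+r\chi^-),\qquad g=B^T(\lambda^--\gamma z^-)-\nabla\phi_0(y-y^-).\tag{5.7}$$

Then $\lambda=\lambda^--\beta(rz^-+z)$, which is exactly the multiplier update of (1.2) for (5.2). The optimality condition of the $y$-subproblem is exactly $g\in\partial\theta_2(y)$. It remains to find $\theta_2$.

We need the leading terms of $y$ and $g$. Write $O_*(s^m)$ for a function that is $O(s^m)$ together with each of its derivatives. If $F'=O_*(s^m)$, Taylor's formula gives

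$$F-F^-=s^{-2}F'+O_*(s^{m-4}).$$

By (5.5), therefore,

$$z_n=W_ne^{ins}+O_*(s^{-2}),\qquad y-y^-=\big((D_1e^{is},D_2e^{2is}),D_h,0\big)+O_*(s^{-2}).\tag{5.8}$$

The map $\nabla\phi_0=(\nabla\Psi)^{-1}$ is smooth away from $0$ and commutes with the rotations above. Hence

$$g_{a_n}=-P_ne^{ins}+O_*(s^{-2}),\qquad g_h=-P_h+O_*(s^{-2}),\qquad g_z=-\gamma\chi+O_*(1).\tag{5.9}$$

### 5.2 The objective function

The existence of $\theta_2$ rests on the sign of

$$\mathcal B(s,\sigma)=\int_s^\sigma\langle g(s_2)-g(s),y'(s_2)\rangle\,ds_2=\int_s^\sigma\!\!\int_s^{s_2}\langle g'(s_1),y'(s_2)\rangle\,ds_1\,ds_2.\tag{5.10}$$

**Lemma 5.3.** *There is $s_*$ such that $\mathcal B(s,\sigma)\ge0$ for all $s,\sigma\ge s_*$. If in addition $\sigma\notin[s/2,2s]$, then $\mathcal B(s,\sigma)\ge c\max\{s,\sigma\}^{11/4}$. Moreover, $\langle g(s),y'(s)\rangle\ge cs^2$ for $s\ge s_*$.*

*Proof.* Put $\ell=\sigma-s$. Split $\mathcal B=\mathcal B_h+\mathcal B_{\rm rot}$ into the contribution of $h$ and that of $(a,z)$. By (5.4) and (5.9),

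$$g_h\ge c,\qquad g_h'\ge cs^{-5/4},\qquad h'\ge cs^2.\tag{5.11}$$

*Step 1: the rotating part.* The leading terms in (5.8) and (5.9) contribute $\operatorname{Re}\sum_{n=1}^2\Gamma_n(s,\sigma)e^{in\ell}$ to the $(a,z)$-part of $\langle g(s),y(\sigma)\rangle$, where

$$\Gamma_n(s,\sigma)=-\overline{P_n(s)}\,(I_nD_n)(\sigma)-\gamma\,\overline{(I_nW_n)(s)}\,W_n(\sigma).$$

By (5.6), $\Gamma_n(s,s)$ is real. By (5.3), it equals $\Gamma_n^0+\Gamma_n^1$, with

$$\Gamma_1^0=2\nu s^2,\qquad\Gamma_2^0=-\tfrac12\nu s^2,\qquad n^2\Gamma_n^1=-\operatorname{Re}\big(\bar P_n(s^2D_n)'\big)-\gamma(s^2W_n)'W_n=O(s).$$

The frequency ratio $1:2$ gives the identity

$$\sum_n\Gamma_n^0(1-\cos n\ell)=\nu s^2(1-\cos\ell)^2.\tag{5.12}$$

Let $\sigma\in[s/2,2s]$. For arguments in this interval, $\partial_2\Gamma_n=O(s)$ and all second derivatives of $\Gamma_n$ are $O(1)$. The remainders in (5.8) and (5.9) change the integrand of the double integral in (5.10) by $O(1)$. Using that $\Gamma_n$ is real on the diagonal, we get

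$$\begin{aligned}\mathcal B_{\rm rot}&=\operatorname{Re}\sum_n\Big(\int_s^\sigma\partial_2\Gamma_n(s_2,s_2)\,ds_2-\Gamma_n(s,\sigma)e^{in\ell}+\Gamma_n(s,s)\Big)+O(\ell^2)\\&=\operatorname{Re}\sum_n\Gamma_n(s,\sigma)(1-e^{in\ell})+O(\ell^2).\end{aligned}\tag{5.13}$$

The second line uses $\partial_2\Gamma_n(s_2,s_2)=\partial_2\Gamma_n(s,s_2)+O(|\ell|)$.

*Step 2: the case $|\ell|\le1$.* Taylor expansion of (5.13), together with (5.12), gives

$$\mathcal B_{\rm rot}=\nu s^2(1-\cos\ell)^2+\frac{\ell^2}2\sum_n\big(n^2\Gamma_n^1+2n\operatorname{Im}\partial_2\Gamma_n(s,s)\big)+O(s|\ell|^3+\ell^2).$$

Here

$$n\operatorname{Im}\partial_2\Gamma_n(s,s)=\operatorname{Re}\big(\bar P_n(s^2D_n)'\big)-\gamma s^2W_nW_n'+O(1).$$

Since $\gamma W_n^2-K_n$ has order $-1$, the $n$-th summand equals

$$s^2\Big(\operatorname{Re}(\bar P_nD_n')-\tfrac32K_n'\Big)+O(1)=-s^2\Big(\operatorname{Re}(\bar P_n'D_n)+\tfrac12K_n'\Big)+O(1).$$

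Also $\mathcal B_h=-\frac12s^2P_h'D_h\ell^2+O(\ell^2)$. The chain rule gives

$$E'=\sum_n\Big(\operatorname{Re}(\bar P_n'D_n)+\tfrac12K_n'\Big)+P_h'D_h,\tag{5.14}$$

and $-E'\ge cs^{-5/4}$ by (5.4). Therefore

$$\begin{aligned}\mathcal B&=\nu s^2(1-\cos\ell)^2-\tfrac12s^2E'\ell^2+O(s|\ell|^3+\ell^2)\\&\ge c(s^2\ell^4+s^{3/4}\ell^2)-C(s|\ell|^3+\ell^2).\end{aligned}$$

Since $s^2\ell^4+s^{3/4}\ell^2\ge2s^{11/8}|\ell|^3$, this is nonnegative for large $s$.

*Step 3: the case $|\ell|\ge1$ and $\sigma\in[s/2,2s]$.* Let $\delta=|1-e^{i\ell}|$, so that $(1-\cos\ell)^2=\delta^4/4$ and $|1-e^{2i\ell}|\le2\delta$. We have $\Gamma_n(s,\sigma)=\Gamma_n^0+O(s|\ell|)$. Hence (5.11)–(5.13) give

$$\mathcal B\ge c(s^2\delta^4+s^{3/4}\ell^2)-C(s|\ell|\delta+\ell^2).$$

This is nonnegative for large $s$, because

$$s^2\delta^4+s^{3/4}\ell^2\ge(s^2\delta^4)^{1/4}(s^{3/4}\ell^2)^{3/4}\ge s^{17/16}|\ell|\delta.$$

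*Step 4: the case $\sigma\notin[s/2,2s]$.* Let $S=\max\{s,\sigma\}$. The $(a,z)$-part of $\langle g(s),y'(s)\rangle$ equals

$$\operatorname{Re}\sum_n\partial_2\Gamma_n(s,s)+O(1)=O(s).$$

Together with (5.11), this proves the last claim of the lemma. The $(a,z)$-part of $\langle g(s),y(\sigma)-y(s)\rangle$ is $O(S^2)$. Hence $\mathcal B_{\rm rot}=O(S^2)$.

By (5.11), $\mathcal B_h$ is the integral of a positive function over a triangle, whichever of $s,\sigma$ is larger. Keeping only $s_1,s_2\in[S/2,S]$ gives $\mathcal B_h\ge cS^{11/4}$. This dominates $\mathcal B_{\rm rot}$ when $s_*$ is large. □

*Proof of Theorem 5.1.* Put

$$f(s)=\int_{s_*}^s\langle g,y'\rangle,\qquad L_s(u)=f(s)+\langle g(s),u-y(s)\rangle\quad(u\in\mathbb R^9).$$

Lemma 5.3 has three consequences.

- For all $s,\sigma\ge s_*$, we have $f(\sigma)-L_s(y(\sigma))=\mathcal B(s,\sigma)\ge0$.
- For large $s$, we have $f(s)\ge c_1\|y(s)\|_1$ with some $c_1>0$, because $f(s)\ge cs^3$ and $\|y(s)\|=O(s^3)$.
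- As $s\to\infty$, $L_s\to-\infty$ uniformly on bounded sets, because
$$L_s(u)=-\mathcal B(s,s_*)+\langle g(s),u-y(s_*)\rangle\le-cs^{11/4}+Cs^2\|u-y(s_*)\|.$$

Choose $t_0$ large, let $s(k)=(3(t_0+k))^{1/3}$, and define

$$\theta_2(u)=\max\Big\{c_1\|u\|_1,\ \sup_{k\ge0}L_{s(k)}(u)\Big\}.\tag{5.15}$$

The third consequence gives (i). By the first two, the maximum at $u=y(s(k))$ is attained by $L_{s(k)}$, so $g(s(k))\in\partial\theta_2(y(s(k)))$.

The $y$-subproblem has a unique solution. Therefore (5.7) shows that $y^k=y(s(k))$ and $\lambda^k=\lambda(s(k))$ are the iterates of (1.2). Finally, (5.8) gives $\|z^k\|\ge c$ and $h^k-h^{k-1}\ge c$, and $h^0\ge0$ for large $t_0$. This proves (ii). □

**Remark 5.4.** The rank assumption of [8] does not prevent divergence. Let $x\in\mathbb R^5$ be free, let $\theta_1=0$, and add the constraints $x+\varepsilon_0(a,h)=0$ with $\varepsilon_0>0$. The matrix of $y$ is now invertible.

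Let $d_+$ be the $(a,h)$-part of the step. The new multiplier satisfies $\lambda_+^k=-r\lambda_+^{k-1}-\beta\varepsilon_0d_+^k$, and it adds $-r\varepsilon_0\lambda_+^{k-1}$ to the $(a,h)$-part of $g^k$. Regard $d_+$ as a function of $t=s^3/3$, extend it smoothly so that it vanishes for negative $t$, and take

$$\lambda_+(t)=-\beta\varepsilon_0\sum_{j\ge0}(-r)^jd_+(t-j).$$

For $j\le t/2$, the difference $d_+(t-j)-d_+(t)$ and its $s$-derivative are $O(js^{-2})$. The remaining terms of the series are exponentially small. So the added term is $\varkappa d_+$ with $\varkappa=r\beta\varepsilon_0^2/(1+r)$, up to an error that is $O(s^{-2})$ together with its derivative. Lemma 5.3 needs no more than this from the remainders.

In (5.6), (5.9), $K_n$ and $\Gamma_n$, we therefore replace $P$ by $P-\varkappa D$, and in $E$ we replace $\Psi$ by $\Psi-\frac\varkappa2\|D\|^2$. Relations (5.3) and (5.14) are preserved, and so is (5.4) when $\varepsilon_0$ is small. The rest of the proof is unchanged.

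**Remark 5.5.** For $r=0$ and large $\rho$, the iteration on (5.2) is the anisotropic proximal point algorithm of [11] for $T$, with the strongly convex prox-function

$$\rho\phi_0(d)-\tfrac\beta2\|Bd\|^2+\tfrac1{2\beta}\|l\|^2.$$

Hence the residuals of that algorithm need not tend to zero in finite dimensions, even when the set of zeros is nonempty and compact.

## 6 Application to $\ell_p$ proximal terms

Let $1<p<2$, $q=p/(p-1)$ and $\phi=\frac\rho2\|\cdot\|_p^2$.

### 6.1 LASSO and other PLQ problems

The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$; see [1]. Thus (1.4) holds whenever $(p-1)\rho\ge\tau\beta\|B\|_{p\to2}^2$, and Theorem 4.2 gives the following.

**Corollary 6.1.** *If $(p-1)\rho>\frac{3+r}4\beta\|B\|_{p\to2}^2$, then $\{v^k\}$ converges R-linearly to a point of $\mathcal V^*$ on every PLQ problem with a saddle point.*

This covers the LASSO and total variation models tested in [8]. If $B$ has $n_2\ge8$ unit columns and $q=\ln n_2$, then $\|B\|_{p\to2}\le n_2^{1/q}=e$. Hence any $\rho>\frac{3+r}4e^2\beta(\ln n_2-1)$ is admissible.

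### 6.2 Lower bounds

**Theorem 6.2.** *Let $1<p<2$, $r\in(-1,1)$, $\beta>0$ and $\rho>0$. There is $c>0$ for which the following hold. In both parts, the problem is $\min\{\theta_2(y)\mid By=0,\ y\in\mathbb R^N\}$, with four constraints and $\|B\|_{p\to2}\le2$. It has the saddle point $(0,0)$, and the starting point satisfies $\|y^0\|_p+\|\lambda^0\|\le1$.*

*(i) If $q$ is an even integer, there are a convex problem with $N=\binom{q+8}8$ and a starting point such that*

$$\|By^t\|\ge c,\qquad\operatorname{gap}_t\ge ct\tag{6.1}$$

*for all $t\ge1$. For example, $N=495$ when $p=4/3$.*

*(ii) For every $p\in(1,2)$ and every integer $t_1\ge1$, there are $N$, a maximum $\theta_2$ of finitely many affine functions on $\mathbb R^N$, and a starting point such that (6.1) holds for $1\le t\le t_1$.*

*Proof.* We use the classical device of perturbing the Euclidean norm by a spherical harmonic (see, e.g., [10]). The polynomial $H$ in (5.1) is harmonic and homogeneous of degree four. For $\xi$ uniform on the unit sphere of $\mathbb R^9$, the Funk–Hecke formula [6] gives

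$$\mathbb E|\langle\pi,\xi\rangle|^q=c_q\|\pi\|^q,\qquad\mathbb E\big(|\langle\pi,\xi\rangle|^qH(\xi)\big)=c_q\frac{q(q-2)}{(q+9)(q+11)}\|\pi\|^{q-4}H(\pi),$$

with $c_q>0$. Fix $\varepsilon$ small. A suitable positive density of the form $C(1+C'\varepsilon H)$ then defines a finite measure $\mu$ on the sphere with

$$(2\Psi(\pi))^{q/2}=\int|\langle\pi,\xi\rangle|^q\,d\mu(\xi).\tag{6.2}$$

Let $Q\in\mathbb R^{9\times N}$ be surjective. The dual of the norm $\|Q^T\cdot\|_q$ is

$$\|d\|_Q=\min\{\|u\|_p\mid Qu=d\}.$$

Given a nine-dimensional problem with data $(\theta_2,B)$, consider the lifted problem with data $(\theta_2\circ Q,BQ)$. Minimizing first over each fibre of $Q$ shows that $Q$ maps its iterates for $\frac\rho2\|\cdot\|_p^2$ to the iterates of the original problem for $\frac\rho2\|\cdot\|_Q^2$. The multipliers, constraint residuals and gaps coincide. We lift the starting point by a preimage of minimal $\ell_p$ norm.

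(i) For even $q$, both sides of (6.2) are forms of degree $q$ in nine variables. These make up a space of dimension $N=\binom{q+8}8$. By Carathéodory's theorem for cones, $\mu$ can be replaced by a measure with at most $N$ atoms. This gives a matrix $Q$ with $\frac12\|\cdot\|_Q^2=\phi_0$. Now lift the example of Theorem 5.1.

(ii) Keep only the indices $k\le t_1+1$ in (5.15). The objective becomes a finite maximum of affine functions, and the first $t_1+1$ iterations are unchanged. Approximating $\mu$ by finitely supported measures gives matrices $Q_j$ with $\frac12\|\cdot\|_{Q_j}^2\to\phi_0$ uniformly on bounded sets.

If convex functions converge locally uniformly to a strongly convex function, their minimizers converge. By induction, the first $t_1+1$ iterates for $\frac\rho2\|\cdot\|_{Q_j}^2$ converge to those for $\rho\phi_0$. For large $j$, they satisfy the bounds of Theorem 5.1(ii) for $1\le k\le t_1+1$, with $c/2$ in place of $c$. Lift this problem by $Q_j$.

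In both parts, $\|\cdot\|_Q$ is within a factor $2$ of the Euclidean norm. Hence $\|BQ\|_{p\to2}\le2$, and $\|y^0\|_p+\|\lambda^0\|\le R$ with $R$ independent of $t_1$. Replacing the objective by $R^{-2}\theta_2(R\,\cdot)$ and dividing the starting point by $R$ divides all iterates by $R$. This gives the stated normalization. □

Under the condition of Corollary 6.1, the method converges linearly on every problem in part (ii). Nevertheless, no bound on $\operatorname{gap}_t$ that depends only on $t$, the parameters, $\|B\|_{p\to2}$ and the initial distance can be $o(t)$.

## 7 Conclusions

The two main conclusions of [8] behave differently when the proximal term is no longer quadratic. The constant $\frac{3+r}4$ remains the exact threshold on PLQ problems. The $O(1/t)$ rate, and convergence on general convex problems, fail for squared norms arbitrarily close to the Euclidean one, and the worst-case order of the ergodic gap above the threshold becomes $t$.

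For $\ell_p$ norms with $1<p<2$, we have excluded dimension-free rates for every $p$. We have proved divergence in a fixed dimension only when $p/(p-1)$ is an even integer, and we leave the other values of $p$ open.
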